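# Two equality constraints make triangular P–matrix complementarity problems PPAD–hard

Claude

*Autonomous unpublished manuscript*

**Abstract** For a feasible monotone affine variational inequality, every stationary point of the natural merit function is a solution. Andreani, Júdice, Martínez and Patrício state that this remains true for P–matrices. We show that it fails, with a suitable single equality constraint, for every P–matrix that is not positive semi–definite. We then show that the problem itself is hard. Over a product of two simplices, it is PPAD–complete to reduce all residuals of the complementarity system to $10^{-6}$, even if the matrix is unit lower triangular with entries 0 and 1 and the other data are small integers. Over the same sets, the exact problem is PPAD–complete for triangular P–matrices of arbitrarily small handicap whose symmetric part has at most two negative eigenvalues. With one equality constraint and an unbounded polyhedron, deciding solvability is NP–complete. Polynomial algorithms for neighboring cases show that the two PPAD results are sharp.

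**Keywords** Complementarity problems · P–matrices · Natural merit function · Computational complexity

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the Affine Variational Inequality asks for a point $\bar x$ of $\mathcal K=\{x: Ax=b,\ x\ge0\}$ such that $(M\bar x+q)^\top(x-\bar x)\ge0$ on $\mathcal K$. Equivalently, one looks for $z=(x,y,w)$ with

$$Mx+q-A^\top y-w=0,\qquad Ax-b=0,\qquad x_iw_i=0,\quad i=1,\dots,n, \tag{1}$$

and

$$x,w\ge0. \tag{2}$$

Let $F(z)$ be the vector of left-hand sides in (1), and let $\Omega$ be the set defined by (2). The natural merit function is $f=\frac12\|F\|^2$. The problem is *feasible* if the linear equations in (1) have a solution in $\Omega$. An *$\varepsilon$–solution* is a point $z\in\Omega$ with $\|F(z)\|_\infty\le\varepsilon$. The case $m=0$ is the Linear Complementarity Problem (LCP).

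The cluster points of the projected–gradient interior–point algorithm of [3] are stationary points of $f$ on $\Omega$. If the problem is feasible and $M$ is positive semi–definite (PSD) on the nullspace of $A$, these points are solutions [3, Theorem 4], [4]. Section 4 of [3] adds that the same holds for P–matrices, and that a feasible affine variational inequality with a P–matrix has exactly one solution. Both assertions are correct for $m=0$. In this paper we determine what happens when equality constraints are present.

1. For every P–matrix that is not PSD, some feasible problem with $m=1$ has a stationary point that is not a solution (Theorem 1).
2. Over a product of two simplices, finding a $10^{-6}$–solution is PPAD–complete for unit lower triangular 0–1 matrices (Theorem 2). This is the main result. Without the two constraints, forward substitution solves the problem.
3. Over the same sets, for every $\kappa>0$, finding an exact solution is PPAD–complete for triangular P–matrices in $P_*(\kappa)$ that become PSD when two diagonal entries are raised from $1$ to $1+\kappa$ (Theorem 3).
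4. With $m=1$ and $\mathcal K$ unbounded, it is NP–complete to decide whether a feasible problem with a unit triangular matrix has a solution (Theorem 4).

Here PPAD is the class of search problems for which computing Brouwer fixed points and Nash equilibria is complete [7, 18].

Hardness was already known for the LCP with a $P_0$–matrix [15], and for affine variational inequalities with general matrices over simple sets [2]. The closest earlier work is that of Mehta [17]. She proved that computing exact fixed points of piecewise linear circuits with two inputs is PPAD–hard, and she encoded such circuits by triangular complementarity conditions. We use this encoding, and a version of Theorem 2 for exact solutions and unrestricted entries could be derived from her result. Deligkas, Fearnley and Savani [9] allow a constant error in the two fixed point equations, but their gates are exact. An $\varepsilon$–solution has an error in every row.

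Constant errors at every gate are allowed in [8, 19], but those reductions feed back a growing number of values, while two equality constraints provide only two multipliers. Recently, Hansen, Li and Nie [14] reduced the planar labeling problem used below to a structurally restricted form of the circuit problem of [8]. Their construction may overlap with that of Section 3, for which we claim no priority. The new results are those on problem (1)–(2).

Section 2 deals with stationary points. Section 3 constructs triangular systems that tolerate errors, and Sections 4 and 5 derive the lower bounds from them. Section 6 contains the algorithms that delimit these bounds, and Section 7 gives some conclusions.

**Notation**

We write $t_+=\max\{t,0\}$, $e_i$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm and its operator norm. PSD matrices need not be symmetric. In complexity statements all data are rational.

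A P–matrix is a matrix with positive principal minors. Its transpose, its inverse and its principal submatrices are P–matrices. Every $u\neq0$ satisfies $u_i(Mu)_i>0$ for some $i$, and the LCP has a unique solution for each $q$ [6].

A matrix belongs to $P_*(\kappa)$ if

$$x^\top Mx+4\kappa\sum_{i=1}^n\big(x_i(Mx)_i\big)_+\ge0\quad\text{for all }x. \tag{3}$$

The least such $\kappa\ge 0$ is its *handicap*. For these matrices the LCP is solvable in time polynomial in $\kappa$ and the input size [15].

## 2 Stationary points with one equality constraint

Consider

$$M=\begin{bmatrix}1&0\\3&1\end{bmatrix},\qquad A=\begin{bmatrix}1&1\end{bmatrix},\qquad b=1.$$

For $q=(3/2,0)$ there are three solutions, with $x_1=0,\frac12,1$. For $q=(1,-5)$ the only solution has $x=(0,1)$. However, at $x=(1,1)$, $y=0$, $w=(1,0)$ we have $\nabla_xf=0$, $\nabla_yf=0$ and $\nabla_wf=(0,1)$. This point is stationary and $f=2$. The next theorem shows that every nonmonotone P–matrix admits such a point.

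**Theorem 1** *Let $M$ be a P–matrix that is not PSD. There exist $a\ne0$, $b$ and $q$ such that problem (1)–(2) with $A=a^\top$ is feasible and $f$ has a stationary point on $\Omega$ with $f>0$.*

*Proof* The set $\{u:u^\top Mu<0\}$ is nonempty, open and symmetric. Hence, for some nonempty $I\subseteq\{1,\dots,n\}$, the open set

$$U=\{u:\ u^\top Mu<0,\ \ u_i>0\text{ for }i\in I,\ \ u_i<0\text{ for }i\notin I\}$$

is nonempty. Call $(u,d)$ *admissible* if $u\in U$, $d$ is positive on $I$ and zero elsewhere, and the vector $c=M^\top u+d$ satisfies $u^\top c=0$. Each $u\in U$ belongs to an admissible pair. Since $u_i(M^\top u)_i>0$ for some $i$ and $u_id_i\ge0$, we have $c\ne0$.

Given an admissible pair, put

$$x_i=(u_i^2/d_i)^{1/3},\quad w_i=(d_i^2/u_i)^{1/3}\quad(i\in I),\qquad x_i=1,\quad w_i=0\quad(i\notin I).$$

For $\tau>0$ let $y=0$, $a=\tau c$, $b=a^\top x+1/\tau$ and $q=u+w-Mx$. The linear residuals in (1) are $u$ and $-1/\tau$, so $f>0$. Since $w_i^2x_i=d_i$,

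$$\nabla_xf=M^\top u-c+d=0,\qquad \nabla_yf=-a^\top u=0,\qquad \partial f/\partial w_i=x_i^2w_i-u_i .$$

The last quantity vanishes on $I$ and is positive elsewhere, where $w_i=0$. So the point is stationary.

It remains to obtain feasibility. The vector $x'=x+c/(\tau^2\|c\|^2)$ lies in $\mathcal K$ for large $\tau$. We distinguish two cases.

*Case 1: $p^\top Mp<0$ for some $p\ge0$.* We may take $I=\{1,\dots,n\}$. Then $Mx+q=u+w>0$, so $Mx'+q>0$ for large $\tau$, and the problem is feasible.

*Case 2: $p^\top Mp\ge0$ for all $p\ge0$.* Now some index $j$ lies outside $I$. Suppose that $(M^{-1}c)_I=0$ for all admissible pairs. Since $(M^{-1})_{II}$ is nonsingular, this gives $d_I=Lu$ for a fixed matrix $L$. Then $u^\top Mu=-u_I^\top Lu$ on $U$, hence on $\mathbb R^n$, and $u=e_j$ gives the contradiction $M_{jj}=0$.

So some admissible pair has $(M^{-1}c)_i\neq0$ for an index $i\in I$. For $c'$ near $c$, set

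$$d'=d+\frac{(c'-d)^\top M^{-1}c'}{(M^{-1}c')_i}\,e_i,\qquad u'=M^{-\top}(c'-d').$$

Then $c'=M^\top u'+d'$ and $u'^\top c'=0$, and $(u',d')\to(u,d)$ as $c'\to c$. Thus the vectors $c$ given by admissible pairs contain a nonempty open set. Avoiding the zeros of finitely many nonzero quadratic forms, we choose the pair so that

$$c_S^\top(M_{SS})^{-1}c_S\ne0\quad\text{for all nonempty }S\subseteq\{1,\dots,n\}. \tag{4}$$

Suppose the problem is infeasible. By Farkas' lemma there are $p\ge0$ and $\pi$ with

$$a^\top p=0,\qquad M^\top p+\pi a\le0,\qquad q^\top p<\pi b.$$

Since $x'\in\mathcal K$, the support $S$ of $p$ is nonempty. From $0\le p^\top Mp=p^\top(M^\top p+\pi a)\le0$ we get $M_{SS}^\top p_S=-\pi a_S$. Therefore $\pi\ne0$ and $0=a^\top p=-\pi a_S^\top(M_{SS})^{-1}a_S$, contrary to (4). □

## 3 Inexact triangular systems

A *network* has nodes $1,\dots,N$. The first one or two nodes are *inputs*. Every other node $i$ is a *gate*, which reads a set $R_i\subseteq\{1,\dots,i-1\}$. Fix $\eta=1/400$. A *state* is a vector $u\in\mathbb R^N_+$ such that

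$$\Big|u_i-\Big(1-\sum_{l\in R_i}u_l\Big)_+\Big|\le\eta\quad\text{for every gate }i. \tag{5}$$

The state is *exact* if all left-hand sides vanish. A node *has bit 0* if its value is at most $0.1$, and *has bit 1* if its value is at least $0.9$. Otherwise its bit is undefined.

For $k=2,\dots,8$ let

$$J_k=\Big]\frac{0.95}{k}-0.005,\ \frac1k+0.005\Big[.$$

These intervals are pairwise disjoint, because $0.95/k-1/(k+1)\ge0.6/56>0.01$ for $k\le7$. We have $J_8=\,]0.11375,0.13[$ and $J_2=\,]0.47,0.505[$, and the other five intervals lie in $[0.13,0.47]$.

**Lemma 1** *For $k=2,\dots,8$ one can attach to any node, whose value we denote by $t$, a fixed number of gates ending in a gate $C_k(t)$ with the following property. In every state, $C_k(t)$ has bit 0 if $t$ lies to the left of $J_k$, and bit 1 if $t$ lies to the right. In an exact state its value is then exactly 0 or 1.*

*Proof* One gate reads the given node. It is read by each of $k$ gates in a second layer, whose values are within $2\eta=0.005$ of $\min\{t,1\}$. A third layer has 25 gates, each reading the whole second layer. Finally, $C_k(t)$ reads the third layer.

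If $t\le0.95/k-0.005$, the second layer sums to at most $0.95$. Each value in the third layer is then at least $0.05-\eta>1/25$, so $C_k(t)\le\eta$. If $t\ge1/k+0.005$, the second layer sums to at least 1. Each value in the third layer is then at most $\eta$, so $C_k(t)\ge1-26\eta>0.9$. The same computation without errors proves the last claim. □

We can now implement logic of the kind used in [8]. Take a gate reading one or two nodes and apply $C_2$ to it. If the nodes read all have bit 0, the gate is at least $0.8-\eta$ and the result has bit 1. If one of them has bit 1, the gate is at most $0.1+\eta$ and the result has bit 0, whatever the other value may be.

This gives NOT and NOR, and hence OR and AND. One argument with bit 1 determines an OR, and one argument with bit 0 determines an AND. Every Boolean circuit is therefore evaluated correctly on defined bits, and in an exact state the values 0 and 1 produce the values 0 and 1. The *majority* of five nodes is the OR of the ANDs of their ten triples. It has a given bit whenever three of the five nodes have that bit.

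The next lemma obtains exponentially many distinguishable states from one input. It combines sampling, as in [7], with the Gray code, whose tolerance to one uncertain bit is well known in circuit design [13]. A word $g\in\{0,1\}^\nu$ *represents* the integer whose $i$-th binary digit, counted from the most significant one, is $g_1+\dots+g_i$ modulo 2. Thus $00\dots0$ represents $0$ and $10\dots0$ represents $2^\nu-1$. Moreover, the words

$$g_1\dots g_{i-1}\,0\,1\,0\dots0\qquad\text{and}\qquad g_1\dots g_{i-1}\,1\,1\,0\dots0 \tag{6}$$

represent consecutive integers. When $i=\nu$, the part after position $i$ is empty.

**Lemma 2** *There is a network with one input $t$, $O(\nu)$ gates and five lists of $\nu$ gates, called words, such that:*

1. *In every state, at least four words have all their bits defined, and the integers represented by the defined words differ by at most 1.*
2. *These integers are all $0$ if $t\le0.11$, and all $2^\nu-1$ if $t\ge0.51$.*
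3. *For every $g\in\{0,1\}^\nu$ there is an exact state in which the values of all five words equal $g$.*

*Proof* Let $t_1=t$ and

$$t_{i+1}=C_8(t_i)\ \text{AND}\ \big(\text{NOT}\ C_2(t_i)\big).$$

The words are $(C_s(t_1),\dots,C_s(t_\nu))$ for $s=3,\dots,7$. Lemma 1 gives four rules:

(a) If $t_i\le0.11$, the five bits at position $i$ are 0 and $t_{i+1}\le0.1$.

(b) If $t_i\ge0.51$, the five bits are 1 and $t_{i+1}\le0.1$.

(c) If $t_i\notin[0.13,0.47]$, the five bits are defined and equal.

(d) If $t_i\in[0.13,0.47]$, at most one of the five bits is undefined, and $t_{i+1}\ge0.9$.

Rules (a) and (b) prove statement 2. If (d) never applies, the five words are defined and equal. Otherwise, let $i$ be the first position where it applies. The words agree before position $i$. After it they all read $1,0,\dots,0$, by (b) and (a). So at most one word is undefined and the others have the form (6). This proves statement 1.

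In exact states, $t_{i+1}$ is a continuous function of $t_i$. On $[0,0.13]$ it goes from 0 to 1, while the five values at position $i$ are 0. On $[0.47,1]$ it goes from 1 to 0, while these values are 1. Hence, given $t_{i+1}\in[0,1]$, we can choose $t_i\in[0,1]$ producing both $t_{i+1}$ and $g_i$. Backward induction proves statement 3. □

We shall use the following theorem of Chen and Deng [5], in the form stated in [17]. Let a Boolean circuit color the grid $\{0,\dots,2^k-1\}^2$ with colors $0,1,2$. Suppose that a boundary point $p$ has color 2 if $p_2=0$, color 1 if $p_1=0<p_2$, and color 0 otherwise. Then finding a unit square whose corners carry all three colors is PPAD–complete.

**Lemma 3** *Given a network with inputs $1,2$ and two distinct gates $o_1,o_2$, it is PPAD–hard to find a state with*

$$|u_j-u_{o_j}|\le\eta,\qquad j=1,2. \tag{7}$$

*This holds even if no gate reads both inputs and $o_1,o_2$ read no input.*

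*Proof* We first pass from colors to a pair of binary labels, a known step (cf. [8, 14]). Assign the vectors $(-1,-1)$, $(1,0)$, $(0,1)$ to the colors $0,1,2$, and interpolate bilinearly on each unit square. Each component $V_j$ of the resulting field is 4–Lipschitz in the maximum norm. It is nonnegative on the side where the $j$-th coordinate is zero and nonpositive on the opposite side.

Put $\nu=k+4$ and cover the square by a uniform grid indexed by $\{0,\dots,2^\nu-1\}^2$. Its mesh is below $1/16$. Define $\lambda_j(p)=1$ if $p_j=0$, and $\lambda_j(p)=0$ if $p_j=2^\nu-1$. At the remaining points let $\lambda_j=1$ if $V_j>0$, and $\lambda_j=0$ otherwise. These labels are computable in polynomial time. Moreover, $V_j\ge0$ where $\lambda_j=1$, and $V_j\le0$ where $\lambda_j=0$.

Suppose that neither label is constant on a set of grid points whose indices differ pairwise by at most 1 in each coordinate. At any point of this set, $|V_1|,|V_2|<1/4$. The total interpolation weights $\pi_0,\pi_1,\pi_2$ of the colors at that point sum to 1, and $V_j=\pi_j-\pi_0$. If one weight were zero, their sum would be below $3/4$. Hence a unit square containing the point carries all three colors. It therefore suffices to find such a set.

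Attach the network of Lemma 2 to each input. For each $s=3,\dots,7$, attach to the two words numbered $s$ a Boolean circuit that decodes them into a grid point $p^s$ and computes $\lambda_1(p^s)$ and $\lambda_2(p^s)$. Let $o_j$ be the majority of the five nodes computing $\lambda_j$. This network has polynomial size and satisfies the stated restrictions.

Consider a state satisfying (7). For at least three indices $s$ both words are defined, and the corresponding points $p^s$ differ pairwise by at most 1 in each coordinate.

Suppose that $\lambda_j=1$ at all these points. Then $u_{o_j}\ge0.9$, so $u_j\ge0.51$. Lemma 2 gives $p^s_j=2^\nu-1$, where $\lambda_j=0$, a contradiction. If $\lambda_j=0$ at all these points, then $u_j\le0.1+\eta<0.11$. Hence $p^s_j=0$, where $\lambda_j=1$, again a contradiction. So neither label is constant on these points. □

## 4 Two equality constraints

We call $\mathcal K$ a *product of $m$ simplices* if $b>0$ and the rows of $A$ are the indicator vectors of a partition of $\{1,\dots,n\}$. Over such sets, solving (1)–(2) is in PPAD for every $M$. Indeed, the solutions $x$ are the fixed points of $x\mapsto P_{\mathcal K}(x-Mx-q)$, where $P_{\mathcal K}$ is the Euclidean projection. With a sorting network, this map is computed by a circuit using $+$, $\max$ and multiplication by rational constants. Finding an exact fixed point of such a circuit is in PPAD [10].

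Take a network as in Lemma 3 and put $n=N+2$. Let $I_2$ consist of input 2, the gate $o_1$ and the gates that read input 1. Let $I_1$ contain the other nodes. Then $j\in I_j$, $o_j\notin I_j$, and no gate in $I_j$ reads input $j$. Define $\mathcal K$ by

$$(Ax-b)_j=x_{N+j}+\sum_{i\in I_j}x_i-2n,\qquad j=1,2.$$

Choose $\delta\in\,]0,1]$ and $\omega\ge1$. Set $\rho_1=\rho_2=1$, $\rho_i=\delta^i$ for gates, and $\theta=\delta^{N+1}$. Writing $u_i=x_i/\rho_i$ for $i\le N$, we define $G=Mx+q$ as follows, for $j=1,2$:

$$\begin{aligned}
G_j&=x_j,\\
G_i&=x_j+\omega\rho_i\Big(u_i-1+\sum_{l\in R_i}u_l\Big),\qquad i\in I_j\setminus\{j\},\\
G_{N+j}&=(Ax-b)_j+(1-\theta)x_j+\theta u_{o_j}.
\end{aligned}\tag{8}$$

The matrix $M$ is nonnegative and lower triangular with positive diagonal, so it is a P–matrix. The multiplier $y_j$ carries the value of $o_j$ back to input $j$, as the next lemma shows.

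**Lemma 4** *If $(x,y,w)$ is an $\varepsilon$–solution of this problem with $\varepsilon=10^{-6}\theta^2$, then $u$ is a state satisfying (7).*

*Proof* Put $v=G-A^\top y$ and $\gamma=0.001001$. We have $|v_i-w_i|\le\varepsilon$ and $0\le\min\{x_i,w_i\}\le\sqrt\varepsilon$. Consequently

$$v_i\ge-\varepsilon,\qquad|\min\{x_i,v_i\}|\le\gamma\theta,\qquad|\min\{x_i,v_i/\omega\}|\le\gamma\theta. \tag{9}$$

We use the identity $\min\{s,s-t\}=s-t_+$. For the inputs it gives

$$|x_j-(y_j)_+|\le\gamma\theta. \tag{10}$$

For a gate $i\in I_j$, after division by $\rho_i\ge\theta$, it gives

$$\Big|u_i-\Big(1-\sum_{l\in R_i}u_l+\zeta_i\Big)_+\Big|\le\gamma,\qquad \zeta_i=\frac{y_j-x_j}{\omega\rho_i}. \tag{11}$$

By (10), $\zeta_i\le\gamma$. Hence $x_i\le u_i\le1+2\gamma$ for every gate.

Next, by (8),

$$v_{N+j}=(Ax-b)_j+(x_j-y_j)+\theta(u_{o_j}-x_j).$$

If $x_j>1$, then (10) gives $y_j>0$ and $x_j-y_j\le\gamma\theta$. In that case $v_{N+j}\ge-\varepsilon$ yields $x_j\le u_{o_j}+\gamma+2\cdot10^{-6}<2$. Thus $x_i\le2$ for all $i\le N$, and

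$$x_{N+j}\ge2n-2N-\varepsilon>1.$$

It follows that $w_{N+j}\le\varepsilon$ and $|v_{N+j}|\le2\varepsilon$. Therefore

$$|(1-\theta)x_j+\theta u_{o_j}-y_j|\le3\varepsilon. \tag{12}$$

In particular $y_j\ge-3\varepsilon$, so (10) gives $|x_j-y_j|\le(\gamma+3\cdot10^{-6})\theta$. By (11), the error in (5) is at most $2\gamma+3\cdot10^{-6}<\eta$. By (12), $|u_{o_j}-u_j|\le\gamma+6\cdot10^{-6}<\eta$. □

**Theorem 2** *Finding a $10^{-6}$–solution of (1)–(2) over a product of two simplices is PPAD–complete, even if $M\in\{0,1\}^{n\times n}$ is lower triangular with unit diagonal, $q\in\{0,-1,-2n\}^n$ and $b=(2n,2n)$.*

*Proof* Take $\delta=\omega=1$ in (8), so that $\theta=\rho_i=1$. No gate in $I_j$ reads input $j$, and $o_j\notin I_j$. Hence no variable occurs twice in a row, and the data have the stated form. Lemmas 3 and 4 give hardness, and membership was shown above. □

A second choice of parameters makes the problem almost monotone. Geometric scaling of gates is also used, for quadratic programs, in [12].

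**Theorem 3** *Fix a rational $\kappa\in\,]0,1]$. Solving (1)–(2) exactly over a product of two simplices is PPAD–complete, even if $M$ is a lower triangular P–matrix with first rows $e_1^\top,e_2^\top$ and*

$$M+\kappa\,(e_1e_1^\top+e_2e_2^\top)\quad\text{is PSD}. \tag{13}$$

*Such a matrix belongs to $P_*(\kappa)$, and $M+M^\top$ has at most two negative eigenvalues.*

*Proof* Take $\omega=N$ and $\delta=\kappa/(4n^2)$. The data have polynomial encoding length, so Lemmas 3 and 4 give hardness. We verify (13).

Write $M=M_0+E$, where $M_0$ is the limit of the matrix in (8) as $\delta\to0$. The entries of $E$ are at most $N\delta$ in absolute value, so $\|E\|\le\kappa/4$. For $x\in\mathbb R^n$, let $g_j$ be the vector of the gate variables in $I_j$, let $\Sigma_j$ be their sum, and put $r_j=x_j+x_{N+j}$. Since $\Sigma_j^2\le N\|g_j\|^2$,

$$x^\top M_0x=\sum_{j=1}^2\big(r_j^2+r_j\Sigma_j+N\|g_j\|^2\big)\ge\frac12\sum_{j=1}^2\big(r_j^2+\|g_j\|^2\big).$$

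Together with $x_{N+j}^2\le2r_j^2+2x_j^2$, this gives $\|x\|^2\le3(x_1^2+x_2^2)+4x^\top M_0x$. Hence

$$x^\top Mx\ge(1-\kappa)\,x^\top M_0x-\frac{3\kappa}4(x_1^2+x_2^2)\ge-\kappa(x_1^2+x_2^2),$$

which is (13). Since $x_j(Mx)_j=x_j^2$ for $j=1,2$, inequality (3) follows. Finally, $M$ is PSD on the subspace $x_1=x_2=0$, which has codimension two. □

**Remark** Theorem 2 also limits the use of other merit functions. Consider a function on a polytope with Lipschitz gradient, where the function and its gradient can be evaluated in polynomial time. Finding an approximate stationary point of such a function is in the class PLS of local search problems [11]. So a polynomial-time reformulation of this kind, in which every approximate stationary point yields a $10^{-6}$–solution of the problems of Theorem 2, would imply PPAD $\subseteq$ PLS.

## 5 The unbounded case

When $\mathcal K$ is unbounded, a feasible problem with a P–matrix need not have a solution, or even an approximate one.

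**Theorem 4** *Consider feasible problems (1)–(2) with the single constraint $x_1-x_n=-1$, with $M$ unit lower triangular, and with all entries of $M$ and $q$ in $\{-2,-1,0,1\}$. Deciding whether a solution exists is NP–complete. Moreover, it is NP–hard to distinguish solvable problems from problems that have no $10^{-6}$–solution.*

*Proof* Membership in NP follows by guessing which of $x_i,w_i$ vanishes and solving a linear program.

Let $\phi$ be a Boolean formula in $\nu$ variables. Take the network of Lemma 2, evaluate $\phi$ on each of its five words, and let $o$ be the majority of the results. If this network has $N$ nodes, put $n=N+1$ and define $G=Mx+q$ by

$$G_1=x_1,\qquad G_i=x_i-1+\sum_{l\in R_i}x_l\quad(2\le i\le N),\qquad G_n=x_n-2x_1+x_o-2.$$

The vector $v=G-A^\top y$ satisfies $v_1=x_1-y$, $v_i=G_i$ for gates, and

$$v_1+v_n=(x_n-x_1-1)+(x_o-1). \tag{14}$$

Taking $x_1=y=0$, $x_2=\dots=x_n=1$ and $w=v$ shows that the problem is feasible.

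If $\phi$ is satisfiable, Lemma 2 gives an exact state $u$ with $u_o=1$. Then $x=(u,u_1+1)$, $y=u_1$, $w=v$ is a solution.

Conversely, consider a $10^{-6}$–solution. The estimates (9) hold with $\theta=\omega=1$, so $(x_1,\dots,x_N)$ is a state. By (14), $x_o\ge1-3\cdot10^{-6}$. If $\phi$ were unsatisfiable, at least four of its five copies would return bit 0, and we would have $x_o\le0.1$. So $\phi$ is satisfiable. □

## 6 Polynomial cases

We now show that the hypotheses of Theorems 2 and 3 leave little room for improvement. The first tool is bisection on one parameter, in the manner of the algorithm of [1] for rank–one games.

**Lemma 5** *Replace $q$ by $q-tc$ in (1), where $m=0$ is allowed, and let $S(t)$ be the set of vectors $x$ occurring in solutions. Let $h(x,t)$ be affine. Assume that $S(t)$ is nonempty and convex for $t\in[l,r]$, that $h(\cdot,l)\le0$ on $S(l)$, and that $h(\cdot,r)\ge0$ on $S(r)$. Given a routine that returns a point of $S(t)$, one can list in polynomial time at most two rationals, one of which belongs to*

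$$T=\{t\in[l,r]:\ h(x,t)=0\text{ for some }x\in S(t)\}.$$

*Proof* Splitting according to which of $x_i,w_i$ vanishes shows that the graph of $S$ is a finite union of polyhedra. It also shows that $T$ is a finite union of closed intervals whose endpoints are optimal values of linear programs of polynomial size. Their denominators are bounded by a computable integer $Q$ of polynomial length.

Bisection maintains an interval $[l',r']$ such that $h\le0$ at some point of $S(l')$ and $h\ge0$ at some point of $S(r')$. Consider the set of $t\in[l',r']$ for which $h\le0$ somewhere on $S(t)$, and the analogous set for $h\ge0$. These sets are closed and nonempty, and they cover the interval. So they meet, and by convexity of $S(t)$ a common point lies in $T$.

Stop when $r'-l'<1/(2Q^2)$. Either $l'\in T$, or the least point of $T\cap[l',r']$ has denominator at most $Q$. The interval contains at most one such fraction, and continued fractions recover it. □

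**Theorem 5** *Let $\mathcal K$ be nonempty and bounded.*

1. *If $m=1$ and $M$ is a P–matrix, problem (1)–(2) reduces in polynomial time to polynomially many LCPs with matrix $M$. In particular, it is solvable in polynomial time if $M$ is also triangular, or belongs to $P_*(\kappa)$ for a fixed $\kappa$.*
2. *Let $m$ be arbitrary, and let the columns of $Z$ be a basis of the nullspace of $A$. If $Z^\top(M+M^\top)Z$ has at most one negative eigenvalue, the problem is solvable in polynomial time.*

*Proof* For statement 1, boundedness allows us to assume, after a change of sign, that $A=a^\top$ with $a>0$ and $b\ge0$. Let $S(t)$ consist of the unique solution of the LCP with data $M$ and $q-ta$, and let $h=a^\top x-b$.

If $t\le\min_iq_i/a_i$, then $x=0$ and $h\le0$. On the other hand, if $h\le0$, then $w_1\ge0$ implies

$$ta_1\le|q_1|+b\,\max_i\frac{|M_{1i}|}{a_i}.$$

So $h>0$ for all larger $t$. Apply Lemma 5 and test the candidates. A value $t\in T$ gives a solution with $y=t$.

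For statement 2, diagonalize the quadratic form of $M$ on the nullspace over the rationals. This gives a vector $c$ and a number $\beta\ge0$ such that $M'=M+\beta cc^\top$ is PSD on the nullspace. Let $S(t)$ be the solution set over $\mathcal K$ for the data $M'$ and $q-t\beta c$. It is nonempty by compactness and convex by monotonicity.

A point of $S(t)$ is found by minimizing $x^\top w$ subject to the linear conditions in (1)–(2). This is a convex quadratic program on the affine set defined by the equations, so it is solvable in polynomial time [16]. Apply Lemma 5 with $h=t-c^\top x$, where $[l,r]$ is the range of $c^\top x$ on $\mathcal K$. For each candidate $t$, solve the same program with the additional constraint $c^\top x=t$. One of these programs has value zero. Its solution solves the original problem, because $M'x+q-t\beta c=Mx+q$ there. □

Thus neither the two constraints in Theorems 2 and 3 nor the two negative eigenvalues in Theorem 3 can be reduced to one, unless PPAD problems are solvable in polynomial time. Under the same proviso, the next result shows that the fixed tolerance and small data of Theorem 2 cannot be combined with the small handicap of Theorem 3.

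**Theorem 6** *Fix $m$. Let $\mathcal K$ be a product of $m$ simplices, let $M\in P_*(\kappa)$ with $\kappa$ given, and let $B\ge1$ bound the absolute values of the entries of $M$, $q$ and $b$. For $\varepsilon\in\,]0,1]$, an $\varepsilon$–solution can be computed in time polynomial in the input size, $B$, $\kappa$ and $1/\varepsilon$.*

*Proof* Put $\alpha=\varepsilon/(B+1)$. The matrix $M+\alpha I$ satisfies (3), and it is a P–matrix because $P_*(\kappa)\subset P_0$ [15]. Let $x(y)$ solve the LCP with data $M+\alpha I$ and $q-A^\top y$.

For $\xi=x(y)-x(y')$ and $p=A^\top(y-y')$, complementarity gives

$$\xi_i(M\xi)_i\le|\xi_ip_i|-\alpha\xi_i^2 .$$

By (3), $\alpha\|\xi\|\le(1+4\kappa)\|p\|$. Therefore

$$\|A\xi\|_\infty\le\frac{n(1+4\kappa)}{\alpha}\,\|y-y'\|_\infty .$$

Since $\mathcal K$ is compact, problem (1)–(2) with matrix $M+\alpha I$ has a solution $(x^*,y^*,w^*)$, and $x^*=x(y^*)$. Each $y_j^*$ equals a component of $(M+\alpha I)x^*+q$, so $\|y^*\|_\infty\le3mB^2$.

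Search this box with a grid of mesh $\alpha\varepsilon/(n(1+4\kappa))$. Some grid point $y$ satisfies $\|Ax(y)-b\|_\infty\le\varepsilon$, and then $\|x(y)\|_\infty\le B+1$. Take $x=x(y)$ and $w=(M+\alpha I)x+q-A^\top y$. We obtain $F=(-\alpha x,\,Ax-b,\,0)$, so this is an $\varepsilon$–solution. □

**Remarks** For $m=2$, the running time in Theorem 6 cannot be improved in either of the following ways, unless PPAD problems are solvable in polynomial time.

1. The quantity $1/\varepsilon$ cannot be replaced by its logarithm. The problems constructed for Theorem 3 have $B=2n$ and $\kappa\le1$, and Lemma 4 needs only $\log(1/\varepsilon)=O(n\log(n/\kappa))$.
2. The quantity $\kappa$ cannot be replaced by $\log(2+\kappa)$, because the matrices of Theorem 2 belong to $P_*(4^n)$. To see this, let $s^2$, with $s\ge0$, be the sum in (3). Then $|x_i|\le s+\sum_{l<i}|x_l|$ for each $i$. Hence $\|x\|_1\le2^ns$ and $x^\top Mx\ge-\|x\|_1^2\ge-4^ns^2$.

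## 7 Conclusions

The guarantee that stationary points of the natural merit function solve feasible problems does not extend from monotone matrices to P–matrices once equality constraints are allowed. Among P–matrices, it holds for every choice of one constraint only in the PSD case. This does not affect the convergence theorem of [3] or its consequences for monotone problems.

For triangular P–matrices over polytopes, the boundary of tractability lies between one and two equality constraints. One constraint is handled by bisection, while two make even a fixed residual tolerance PPAD–hard for 0–1 matrices. Over a fixed number of simplices, a bounded handicap restores efficient approximation for data of polynomial magnitude. However, no positive bound on the handicap removes the hardness of the exact problem.

The tolerance $10^{-6}$ has not been optimized. Our reductions depend on the multipliers of the equality constraints, so they give no lower bound for the P–matrix LCP itself.

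## References

1. Adsul, B., Garg, J., Mehta, R., Sohoni, M., von Stengel, B.: Fast algorithms for rank-1 bimatrix games. Oper. Res. **69**, 613–631 (2021)
2. Anagnostides, I., Panageas, I., Yan, J.: On the role of geometry in solving variational inequalities. arXiv:2611.04151 (2026)
3. Andreani, R., Júdice, J.J., Martínez, J.M., Patrício, J.: A projected–gradient interior–point algorithm for complementarity problems. Numer. Algorithms (2010). doi:10.1007/s11075-010-9439-0
4. Andreani, R., Júdice, J.J., Martínez, J.M., Patrício, J.: On the natural merit function for solving complementarity problems. Math. Program. **130**, 211–223 (2011)
5. Chen, X., Deng, X.: On the complexity of 2D discrete fixed point problem. Theor. Comput. Sci. **410**, 4448–4456 (2009)
6. Cottle, R., Pang, J., Stone, R.: The Linear Complementarity Problem. Academic, New York (1992)
7. Daskalakis, C., Goldberg, P.W., Papadimitriou, C.H.: The complexity of computing a Nash equilibrium. SIAM J. Comput. **39**, 195–259 (2009)
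8. Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T.: Pure-Circuit: strong inapproximability for PPAD. In: Proceedings of FOCS (2022). arXiv:2209.15149
9. Deligkas, A., Fearnley, J., Savani, R.: Path polymatrix games are PPAD-hard. arXiv:2002.12119. Conference version in ICALP (2020)
10. Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. **39**, 2531–2597 (2010)
11. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM **70**(1) (2023)
12. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. In: Proceedings of STOC (2024)
13. Friedrichs, S., Függer, M., Lenzen, C.: Metastability-containing circuits. IEEE Trans. Comput. **67**, 1167–1183 (2018)
14. Hansen, K.A., Li, Y., Nie, X.: Complexity of autobidding equilibria in GSP sponsored shopping. arXiv:2610.13716 (2026)
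15. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
16. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5), 223–228 (1980)
17. Mehta, R.: Constant rank bimatrix games are PPAD-hard. In: Proceedings of STOC (2014). arXiv:1402.3350
18. Papadimitriou, C.H.: On the complexity of the parity argument and other inefficient proofs of existence. J. Comput. Syst. Sci. **48**, 498–532 (1994)
19. Rubinstein, A.: Inapproximability of Nash equilibrium. SIAM J. Comput. **47**, 917–959 (2018)
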